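\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem*{example*}{Example}

\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\newcommand{\sC}{\mathsf C}
\newcommand{\sH}{\mathsf H}
\newcommand{\sP}{\mathsf P}
\newcommand{\bi}{\mathbf i}
\newcommand{\one}{\mathbf 1}

\title{Limits on Group Size in Nonparametric Subgraph Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One network on $N$ agents reveals how the probability of a small subgraph varies with covariates. This paper determines how large the subgraphs can be. The target is the whole conditional distribution of the subgraph on $p$ agents, and the loss is total variation. The risk is the worst case over graphon models whose subgraph probabilities are $\beta$-H\"older in $d$-dimensional covariates with a density bounded above and below. There are two main results. (i) With unrestricted link probabilities and a fixed H\"older constant, the pointwise minimax risk is of order $\min\{1,(p2^p/N)^{\beta/(2\beta+d)}\}$, with constants free of $p$. It moves from zero to one at $p=\log_2N-\log_2\log_2N+O(1)$. (ii) With link probabilities in $[\kappa\rho,\rho]$, where $\kappa<1$ is fixed and $\rho=N^{-o(1)}$, the critical size is $(1+o(1))\ln N/\sC$. Here $\sC$ is the Shannon capacity of the channel from a link probability to the realized link. A kernel estimator attains the rate in (i). In (ii), a minimum distance estimator reaches the critical size, while Nadaraya-Watson estimators can fall short of it by an unbounded factor.
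\end{abstract}

\section{Introduction}\label{sec:intro}

Much of what is learned about network formation is learned from the patterns of links within small groups. The method of moments of \citet{bickel} matches subgraph counts, and the approach of \citet{sheng} works with the distribution of subnetworks. Larger groups reveal more about the model, so a researcher would like to use the largest groups that the data can support. \citet{ding} proves an encouraging result in this direction. The probability that $p$ agents form a given subgraph, conditional on their $pd$ covariates, can be estimated by a Nadaraya-Watson estimator at the rate of a $d$-dimensional regression. That result concerns one pattern and a fixed $p$. This paper asks how far it extends when all patterns are estimated together and $p$ grows with the number of agents $N$.

I work in the network model of \citet{ding}. Each agent has observed covariates and a latent characteristic, and links form independently given these. Write $P(S,w)$ for the probability that $p$ agents with stacked covariates $w$ induce a graph isomorphic to $S$. The target is the distribution $P(\cdot,w)$, and the error is measured in total variation. A small error means that the probability of every property of the group's network is estimated well, all at once.

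Two counts suggest two different answers. There are about $2^{\binom p2}/p!$ patterns. If only the $N/p$ disjoint groups were informative, the limit would be $p\approx(2\log_2N)^{1/2}$. If all groups were as informative as independent draws, it would be $p\approx2\log_2N$. Neither count gives the correct limit.

I establish three results, all under H\"older smoothness in the covariates and a covariate density bounded above and below. First, for unrestricted link probabilities, the pointwise minimax risk is of order
\[
\min\bigl\{1,\;L^{d/(2\beta+d)}(p2^p/N)^{\beta/(2\beta+d)}\bigr\},
\]
where $L\ge1$ is the H\"older constant. The bounds match up to constants that depend on none of $N$, $p$, and $L$. Second, for fixed $L$, the risk passes from zero to one within a bounded window around $\log_2N-\log_2\log_2N$. Third, suppose that all link probabilities lie in $[\kappa\rho,\rho]$, where $\kappa<1$ is fixed and $\rho$ is constant or decays more slowly than any power of $N$. Then the critical size is $(1+o(1))\ln N/\sC$, where $\sC$ is the Shannon capacity of a single link. For link probabilities in $[0,\rho]$ with $\rho\to0$, this is $(e+o(1))\ln N/\rho$.

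These results carry two messages. The first is that the dimension reduction of \citet{graham} and \citet{ding} has a counterpart for outcomes. Their rate depends on the covariates of one agent. The rate here depends on the links of one agent, which take $2^{p-1}$ values, and not on the $2^{\binom p2}$ values of the whole group. The second is that counting subgraphs is not always the best use of a network. When links are noisy or sparse, the distribution can be estimated for groups so large that almost all of its mass lies on patterns that never occur in the observed network. A kernel estimator assigns those patterns probability zero.

Each result needs an argument beyond the analysis for fixed $p$. Bounding covariances pattern by pattern loses powers of $p$. I use instead a one-sided $L^1$ Poincar\'e inequality, together with a bound showing that only a few members of a group can be well identified from its pattern. The lower bounds use block models in which a few rare agents carry codewords, and the remaining agents form a frame from which the codewords can be read. The frame has to be recovered from an unlabeled graph, exactly for the first two results and through noise for the third. To reach capacity, the estimator must remove the realized link shocks without estimating the graphon. It does so by fitting a block model with slightly fewer types than agents.

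The paper draws on three literatures. The first is estimation with network data. The closest papers are \citet{ding} and \citet{graham}, who give minimax rates for dyadic regression. \citet{klusowski} study the count of a fixed motif under vertex sampling, and \citet{klopp} give minimax rates for graphons in cut distance. The bounds for the whole subgraph distribution that I know of carry a factor exponential in $p^2$. They come from the counting lemma \citep[Chapter~10]{lovasz} or from treating sampled subgraphs as multinomial draws \citep{shervashidze}. The second literature concerns embeddings in random graphs. \citet{chatterjee} locate the size $2\log_2N$ at which one uniform random graph stops containing another, and \citet{shiu} study when a random subgraph can be located in its host. Proposition~\ref{prop:frequency} and Lemma~\ref{lem:rigid} use first-moment arguments of this kind. The third is information theory. \citet{wyner} and \citet{hanverdu} show that approximating the output of a channel takes, in the worst case, a codebook whose rate is the capacity. Theorem~\ref{thm:capacity} is an estimation analogue for networks, in which the codebook consists of the sampled agents and is itself seen only through noise. Other borrowed tools are credited where they are used.

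Section~\ref{sec:framework} sets out the model and the kernel estimator. Section~\ref{sec:rates} treats unrestricted link probabilities, and Section~\ref{sec:capacity} proves the capacity threshold. Section~\ref{sec:conclusion} lists open questions. The Appendix contains the proofs.

\section{Kernel estimator for the subgraph distribution}\label{sec:framework}

Agents $i\in[N]$ have i.i.d.\ primitives $(X_i,U_i)$. The covariate $X_i\in\mathbb R^d$ has density $f$, and $U_i$ is uniform on $[0,1]$ and independent of $X_i$. Agents $i\ne j$ are linked when $V_{\{i,j\}}\le g(X_i,X_j,U_i,U_j)$. The shocks $V_{\{i,j\}}$ are i.i.d.\ uniform and independent of the primitives. The graphon $g$ is measurable, symmetric in the two agents, and $[0,1]$-valued. The researcher sees $X=(X_1,\dots,X_N)$ and the network $G_N$.

Throughout, $2\le p\le N$, and $\|\cdot\|$ is the sup norm. Let $\mathcal P_{p,N}$ be the set of ordered $p$-tuples of distinct agents. Each $\bi\in\mathcal P_{p,N}$ induces a labeled graph $G_N[\bi]$ on $[p]$. A \emph{pattern} is an isomorphism class of such graphs. For a pattern $S$ and $w=(w_1,\dots,w_p)\in\mathbb R^{pd}$, let
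\[
P(S,w):=\sum_{G\in S}E\prod_{a<b}g(w_a,w_b,U_a,U_b)^{G_{ab}}\bigl(1-g(w_a,w_b,U_a,U_b)\bigr)^{1-G_{ab}}.
\]
For a set $A$ of patterns, $P(A,w):=\sum_{S\in A}P(S,w)$. Estimation takes place on $\mathcal W:=[-1,1]^{pd}$.

\begin{assumption}[Covariates]\label{as:density}
$f\le B_1<\infty$ everywhere, and $f\ge f_0>0$ on $[-2,2]^d$.
\end{assumption}

\begin{definition}[Smoothness]\label{def:smooth}
Let $\beta>0$ and $L\ge1$, and let $\ell$ be the largest integer less than $\beta$. The class $\mathcal M$ consists of the graphons such that, for every set $A$ of patterns, $P(A,\cdot)$ is $\ell$ times continuously differentiable and $\psi(t):=P(A,w+tv)$ satisfies
\[
|\psi^{(\ell)}(t)-\psi^{(\ell)}(0)|\le L|t|^{\beta-\ell}
\qquad\text{for all }t\in\mathbb R,\ w\in\mathbb R^{pd},\ \|v\|\le1 .
\]
\end{definition}

For $\beta\le1$ this is the H\"older condition of \citet{ding}, imposed on each $P(A,\cdot)$. For $\beta>1$, the condition there with constant $L$ implies this one with constant $(pd)^\ell L$. Nothing is assumed about smoothness in the latent variables. The constant $L$ may vary with $p$ and $N$. For instance, if $g$ is H\"older in the covariates with exponent $\beta\le1$ and constant $L_0\ge1$, then coupling the links shows that $L=\binom p2L_0$ suffices.

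Let $\TV(P,Q):=\sup_A|P(A)-Q(A)|$. The minimax risk is
\[
R_N:=\inf_{\hat P}\ \sup_{g\in\mathcal M}\ \sup_{w\in\mathcal W}E\,\TV\bigl(\hat P(\cdot,w),P(\cdot,w)\bigr),
\]
where the infimum is over estimators whose values are probability distributions. As usual, the least favorable graphon may depend on $N$.

To define the kernel estimator, fix a bandwidth $h\le1/(\ell+1)$ and put $n:=f_0Nh^d/2$. Call a probability vector $\omega$ on $[N]$ \emph{calibrated} for a cube in $\mathbb R^d$ if three conditions hold. It is supported on agents with covariates in the cube, its entries are at most $1/n$, and $\sum_i\omega(i)q(X_i)$ equals the average of $q$ over the cube for every polynomial $q$ of degree at most $\ell$.

For $a\in[p]$ and $j\in[\ell+1]$, let $\omega_{a,j}$ be the calibrated vector of least Euclidean norm for the cube $\{x:\|x-w_a\|\le jh\}$. With $\omega_j(\bi):=\prod_a\omega_{a,j}(i_a)$, set
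\[
\hat P_j(S,w):=\frac{\sum_{\bi\in\mathcal P_{p,N}}\omega_j(\bi)\one\{G_N[\bi]\in S\}}{\sum_{\bi\in\mathcal P_{p,N}}\omega_j(\bi)},
\qquad
\tilde P:=\sum_{j=1}^{\ell+1}(-1)^{j-1}\binom{\ell+1}{j}\hat P_j .
\]
The estimator $\hat P_N$ is the positive part of $\tilde P$, rescaled to have mass one. It is chosen arbitrarily if a calibrated vector does not exist or a denominator vanishes.

For $\beta\le1$, this is the estimator of \citet{ding} with the uniform kernel. For $\beta>1$, the bias is reduced by combining bandwidths, as in \citet{schucany}. A product of $p$ signed kernels is avoided because its $L^1$ norm grows exponentially in $p$.

\begin{example}[No covariates]\label{ex:free}
If $g$ depends only on the latent variables, then $P(\cdot,w)$ is free of $w$, and $g\in\mathcal M$ for every $\beta$ and $L$. The natural estimator is the sample frequency of each pattern among all $p$-tuples.
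\end{example}

\section{Minimax rates of convergence}\label{sec:rates}

Section~\ref{sec:deviation} bounds the stochastic error of weighted subgraph frequencies. Section~\ref{sec:minimax} gives matching bounds on $R_N$, and Section~\ref{sec:window} locates the critical group size.

\subsection{Deviation bound}\label{sec:deviation}

\begin{theorem}[Deviation bound]\label{thm:deviation}
Let $n>0$, and let $\omega_1,\dots,\omega_p$ be probability vectors on $[N]$ that depend only on $X$ and have entries at most $1/n$. For a labeled graph $G$ on $[p]$, let
\[
Q(G):=\sum_{\bi\in\mathcal P_{p,N}}\one\{G_N[\bi]=G\}\prod_{a=1}^p\omega_a(i_a).
\]
Then, for every graphon,
\[
E\Bigl[\sum_G\bigl|Q(G)-E[Q(G)\mid X]\bigr|\Bigm|X\Bigr]\le14\sqrt{\frac{p2^p}{n}} .
\]
\end{theorem}

Appendix~\ref{app:deviation} gives the proof. The sum has $2^{\binom p2}$ terms, yet it behaves like the error of a multinomial with $p2^p$ cells. The reason is that, once the other members of a group are fixed, one agent can move the group among only $2^{p-1}$ graphs. The supports of the $\omega_a$ may overlap in any way, so the bound covers points $w$ at which several agents have the same covariates.

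\subsection{Upper and lower bounds on the risk}\label{sec:minimax}

Define
\[
a_N:=L^{d/(2\beta+d)}\Bigl(\frac{p2^p}{N}\Bigr)^{\beta/(2\beta+d)},
\qquad
h_N:=\Bigl(\frac{p2^p}{NL^2}\Bigr)^{1/(2\beta+d)} .
\]
Define $a_N^*$ and $h_N^*$ in the same way, with $p2^p+p^3\ln N$ in place of $p2^p$.

\begin{theorem}[Minimax rate]\label{thm:rate}
Under Assumption~\ref{as:density}, there are constants $0<c<K<\infty$, depending only on $\beta,d,f_0,B_1$, such that the following hold for all $2\le p\le N$ and $L\ge1$.
\begin{enumerate}[label=(\roman*)]
\item $R_N\le K\min\{1,a_N\}$. For $a_N\le1$, the bound is attained by $\hat P_N$ with $h=h_N/(\ell+1)$.
\item $R_N\ge c\min\{1,a_N\}$.
\item Some estimator satisfies $\sup_{g\in\mathcal M}E\sup_{w\in\mathcal W}\TV(\hat P(\cdot,w),P(\cdot,w))\le Ka_N^*$.
\end{enumerate}
\end{theorem}

Parts (i) and (iii) are proved in Appendix~\ref{app:upper}, and part (ii) in Appendix~\ref{app:lower}. In the least favorable model, a fraction $1/p$ of the agents are rare, and they come in about $2^p$ types. With probability bounded away from zero, a group contains exactly one rare agent and its pattern reveals that agent's type. The researcher must then estimate about $2^p$ probabilities from about $Nh^d/p$ rare agents. This accounts for both factors in $p2^p$. Parts (ii) and (iii) also show that uniformity in $w$ costs only a constant factor once $2^p\ge p^2\ln N$.

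\begin{example*}[Example~\ref{ex:free} continued]
Apply Theorem~\ref{thm:deviation} with uniform weights and $n=N$. If $p^2\le N$, the tuples of distinct agents have total weight at least $1/2$. Hence the sample frequencies have expected total variation error at most $14(p2^p/N)^{1/2}$, a bound that is trivial if $p^2>N$. Appendix~\ref{app:lower} shows that every estimator has worst-case error at least $c\min\{1,(p2^p/N)^{1/2}\}$ over these graphons. For small $\varepsilon$, accuracy $\varepsilon$ therefore takes $\Theta(p2^p/\varepsilon^2)$ agents.
\end{example*}

\subsection{The critical group size}\label{sec:window}

\begin{theorem}[Critical window]\label{thm:window}
Suppose Assumption~\ref{as:density} holds, $L$ is fixed, and $N\to\infty$. Write $p=\log_2N-\log_2\log_2N+x_N$. Then $R_N\to0$ if $x_N\to-\infty$, and $R_N\to1$ if $x_N\to+\infty$.
\end{theorem}

The proof is given in Appendix~\ref{app:window}. Above the window, every estimator is asymptotically singular to the true distribution for some sequence of graphons without covariates.

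\section{Bounded link probabilities and channel capacity}\label{sec:capacity}

The least favorable graphons of Section~\ref{sec:rates} take only the values zero and one. In applications, links are noisy and often rare. A link then says less about the agents at its ends, which makes larger groups estimable.

\begin{assumption}[Link probabilities]\label{as:links}
The graphon takes values in $I:=[\kappa\rho,\rho]$, where $\kappa\in[0,1)$ is fixed and $\rho=\rho_N\in(0,1]$ satisfies $\ln(1/\rho)=o(\ln N)$. Also, $\ln L=o(\ln N)$.
\end{assumption}

Let $R_N(I)$ be the minimax risk over the graphons in $\mathcal M$ with values in $I$. With $\KL(r\|s)$ the Kullback--Leibler divergence between Bernoulli distributions, define
\[
\sC:=\min_{s\in(0,1)}\max_{r\in I}\KL(r\|s).
\]
This is the Shannon capacity, in nats, of the channel that takes an input $r\in I$ and returns a Bernoulli$(r)$ link.

\begin{theorem}[Capacity threshold]\label{thm:capacity}
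Suppose Assumptions~\ref{as:density} and~\ref{as:links} hold. Fix $\varepsilon\in(0,1)$ and let $N\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item If $p\le(1-\varepsilon)\ln N/\sC$, then $R_N(I)\to0$. The estimator uses $\varepsilon$ but no knowledge of $I$, $\beta$, $L$, or $f$.
\item If $p\ge(1+\varepsilon)\ln N/\sC$, then $R_N(I)\to1$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:capacity} proves the theorem in four steps.
\begin{enumerate}[label=(\roman*)]
\item \emph{Soft covering.} Below capacity, the population of agents can be replaced by a random list of $N^{1-\varepsilon/4}$ of them without changing the distribution by much, provided the link shocks are drawn afresh.
\item \emph{Compression.} The target is therefore close to one of $\exp(N^{2-\varepsilon/2+o(1)})$ block model distributions.
\item \emph{Selection.} Given the primitives, the network contains nearly $N^2$ independent link shocks. This is enough to choose among the candidates by the minimum distance method of \citet{yatracos}.
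\item \emph{Converse.} Above capacity, a pattern can identify which of $N^{1+o(1)}$ rare types is present. Most of these types do not appear in the sample.
\end{enumerate}

Estimators that only reweight observed subgraphs face a different limit. Let $\sH$ be the maximum over $r\in I$ of the entropy $-r\ln r-(1-r)\ln(1-r)$.

\begin{prop}[Limit of frequency estimators]\label{prop:frequency}
Suppose Assumption~\ref{as:links} holds and $p\ge(2+\varepsilon)\ln N/\sH$ for a fixed $\varepsilon>0$. For a suitable constant graphon with value in $I$, the patterns that occur in $G_N$ have total probability $o(1)$, whatever the realization of $G_N$. Hence every estimator that vanishes on the other patterns has total variation error at least $1-o(1)$. This includes the Nadaraya-Watson estimator with any kernel and any bandwidth.
\end{prop}

\begin{example}[Three ranges of link probabilities]
For $I=[0,1]$, the capacity is $\ln2$, in agreement with Theorem~\ref{thm:window}. For $I=[1/4,3/4]$, the critical size is about $5.3\log_2N$, while frequency estimators fail beyond $2\log_2N$. For $I=[0,\rho]$ with $\rho\to0$ and $\rho=N^{-o(1)}$, the capacity is that of the Z-channel, $\ln(1+\rho(1-\rho)^{(1-\rho)/\rho})\sim\rho/e$. The critical size and the bound for frequency estimators are then asymptotic to
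\[
\frac{e\ln N}{\rho}\qquad\text{and}\qquad\frac{2\ln N}{\rho\ln(1/\rho)},
\]
and their ratio diverges.
\end{example}

\section{Conclusion}\label{sec:conclusion}

The subgraph distribution can be estimated as long as the sample has more agents than one agent's links can tell apart. For unrestricted link probabilities, this principle gives the minimax rate up to constants, and kernel estimation attains it. For link probabilities in an interval, it gives a threshold set by channel capacity, which can lie far beyond the reach of kernel estimation.

Three questions are left open. Theorem~\ref{thm:capacity} does not cover densities that decay like a power of $N$. It does not give the rate of convergence below capacity. Finally, its estimator searches a very large set of block models, and I do not know whether an efficient procedure reaches the same threshold.

\appendix

\section{Notation}\label{app:notation}

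The letters $K$ and $c$ stand for positive constants that may differ between occurrences. They depend only on $\beta,d,f_0,B_1$ and, in Appendix~\ref{app:capacity}, on $\kappa$ and $\varepsilon$. For probability distributions, $\TV$ is half the $\ell^1$ distance. Merging labeled graphs into patterns cannot increase either distance.

For $g\in\mathcal M$, the Taylor polynomial of degree $\ell$ of the function $\psi$ in Definition~\ref{def:smooth} differs from $\psi$ by at most $L|t|^\beta$. Since $0\le\psi\le1$, this polynomial is bounded by $2L$ on $[-1,1]$, so its coefficients are bounded by $KL$. Therefore
\begin{equation}\label{eq:continuity}
\TV\bigl(P(\cdot,w),P(\cdot,w')\bigr)\le KL\|w-w'\|^{\min\{\beta,1\}}\qquad\text{if }\|w-w'\|\le1 .
\end{equation}

I use the inequality of \citet{mcdiarmid} in the following form. If $F$ is a function of independent inputs and changing input $i$ changes $F$ by at most $b_i$, then $\Pr(|F-EF|>t)\le2\exp(-2t^2/\sum_ib_i^2)$. Consequently, for $M$ such functions, each with $\sum_ib_i^2\le v$,
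\begin{equation}\label{eq:maximal}
E\max|F-EF|\le K\sqrt{v\ln(2M)} .
\end{equation}

\section{Proof of Theorem~\ref{thm:deviation}}\label{app:deviation}

\subsection{A one-sided Poincar\'e inequality}

Let $e$ be uniform on $\{-1,1\}^N$, let $e^i$ be $e$ with coordinate $i$ flipped, and let $D_iF(e):=(F(e)-F(e^i))/2$. One-sided inequalities of the following kind go back to \citet{talagrand}. The proof is the semigroup argument in \citet{ivanisvili} for the two-sided inequality of \citet{benefraim}, with one added use of symmetry.

\begin{lemma}\label{lem:poincare}
For every $F:\{-1,1\}^N\to\mathbb R$, $\;E|F-EF|\le\pi E\bigl(\sum_i(D_iF)_+^2\bigr)^{1/2}$.
\end{lemma}

\begin{proof}
Let $\psi$ be the sign of $F-EF$, and let $T_t:=\exp(-t\sum_iD_i)$. The $D_i$ are commuting orthogonal projections, so
\[
E|F-EF|=\int_0^\infty\sum_iE[D_iF\cdot D_iT_t\psi]\,dt=2\int_0^\infty\sum_iE[(D_iF)_+\,D_iT_t\psi]\,dt .
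\]
The second equality holds because flipping $e_i$ changes the sign of both factors.

Let $\xi_1,\dots,\xi_N$ be independent signs with mean $u:=\exp(-t)$. Checking on monomials shows that $T_t\psi(e)=E_\xi\psi(e\xi)$, where the product is coordinatewise, and that
\[
D_iT_t\psi(e)=\frac{u}{\sqrt{1-u^2}}\,E_\xi\Bigl[\psi(e\xi)\frac{\xi_i-u}{\sqrt{1-u^2}}\Bigr].
\]
The variables $(\xi_i-u)/\sqrt{1-u^2}$ are orthonormal. Bessel's inequality gives $\sum_i(D_iT_t\psi)^2\le u^2/(1-u^2)$. The claim follows from the Cauchy--Schwarz inequality and $\int_0^\infty u(1-u^2)^{-1/2}dt=\pi/2$.
\end{proof}

\subsection{The contributions of single agents}

Let $Q_i(G)$ be the part of $Q(G)$ that comes from tuples containing agent $i$, and let $s(G):=(\sum_iQ_i(G)^2)^{1/2}$.

\begin{lemma}\label{lem:agents}
For every realization of the network, $\sum_Gs(G)\le4.45\sqrt{p2^p/n}$.
\end{lemma}

\begin{proof}
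Let $\phi_G(i):=Q_i(G)/s(G)$, with $0/0=0$, so that $\sum_i\phi_G(i)^2\le1$. Draw $J_a\sim\omega_a$ independently for $a\in[p]$. Put $Z_a:=\phi_{G_N[J]}(J_a)$ if the entries of $J$ are distinct, and $Z_a:=0$ otherwise. Then
\[
\sum_Gs(G)=\sum_G\sum_i\phi_G(i)Q_i(G)=E\sum_aZ_a .
\]

Fix $B\subseteq[p]$ with $|B|=j\ge1$, and condition on $(J_a)_{a\notin B}$. Exactly $jp-j(j+1)/2$ pairs of positions meet $B$. Whenever $J$ has distinct entries, $G_N[J]$ therefore belongs to a fixed set $\mathcal S$ of $2^{jp-j(j+1)/2}$ graphs. Hence $\prod_{a\in B}Z_a^2\le\sum_{G\in\mathcal S}\prod_{a\in B}\phi_G(J_a)^2$. For each fixed $G$, the factors are independent with means at most $1/n$. Thus
\[
E\prod_{a\in B}Z_a^2\le2^{jp-j(j+1)/2}\,n^{-j}.
\]

Let $Z_{(j)}$ be the $j$th largest of the $Z_a$. Since $Z_{(j)}^{2j}\le\sum_{|B|=j}\prod_{a\in B}Z_a^2$ and there are at most $p^j$ sets $B$,
\[
EZ_{(j)}\le\bigl(EZ_{(j)}^{2j}\bigr)^{1/(2j)}\le2^{-(j+1)/4}\sqrt{p2^p/n}.
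\]
Finally, $\sum_{j\ge1}2^{-(j+1)/4}<4.45$.
\end{proof}

\subsection{Proof of the theorem}

\begin{proof}[Proof of Theorem~\ref{thm:deviation}]
Condition on $X$. Create two copies $(i,1)$ and $(i,-1)$ of each agent, with covariate $X_i$ and independent latent variables. Link copies of different agents according to the model, using independent shocks. For $e\in\{-1,1\}^N$, let $F(e)$ be the value of $Q(G)$ in the network on the copies $(i,e_i)$. For each $e$, the networks selected by $e$ and $-e$ are independent and distributed as $G_N$. With $e$ uniform, Jensen's inequality gives
\[
E|Q(G)-EQ(G)|\le E|F(e)-F(-e)|\le2E|F(e)-E_eF| .
\]
Flipping $e_i$ affects only the tuples that contain $i$, and all terms of $Q(G)$ are nonnegative. So $2D_iF(e)$ is at most the value of $Q_i(G)$ in the network selected by $e$. Applying Lemma~\ref{lem:poincare} conditionally on the doubled network gives $E|Q(G)-EQ(G)|\le\pi Es(G)$. Sum over $G$ and use Lemma~\ref{lem:agents} and $4.45\pi<14$.
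\end{proof}

\section{Proof of Theorem~\ref{thm:rate}, parts (i) and (iii)}\label{app:upper}

\begin{lemma}[Calibration]\label{lem:calibration}
For $x\in[-1,1]^d$ and $h\le t\le1$, a calibrated vector for the cube $\{x':\|x'-x\|\le t\}$ exists with probability at least $1-Ke^{-cn}$.
\end{lemma}

\begin{proof}
Retain each agent in the cube independently with probability $f_0/f(X_i)$. The number $m$ retained is binomial with mean $Nf_0(2t)^d\ge4n$, so $\Pr(m<2n)\le e^{-n/2}$. Given the set of retained agents, their covariates are i.i.d.\ uniform on the cube.

Let $b$ be a vector of polynomials that forms an orthonormal basis, under this uniform law, of the polynomials of degree at most $\ell$. Take its first entry to be $1$. By scaling, $b$ can be chosen bounded by $K$ on the cube. Let $M:=m^{-1}\sum b(X_i)b(X_i)'$, summing over retained agents, and give each retained agent the weight $\omega(i):=m^{-1}(M^{-1}b(X_i))_1$. Then $\sum_i\omega(i)b(X_i)$ is the first unit vector, which is the average of $b$ over the cube. By Hoeffding's inequality, with probability at least $1-Ke^{-cm}$, the matrix $M$ is so close to the identity that it is invertible and $|m\omega(i)-1|\le1$ for all retained $i$. On these events $0\le\omega(i)\le2/m\le1/n$.
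\end{proof}

\begin{proof}[Proof of part (i)]
The loss is at most one, so I may assume $a_N\le c_0$ for a small constant $c_0$. Since
\[
a_N=Lh_N^\beta=\bigl(p2^p/(Nh_N^d)\bigr)^{1/2},
\]
this gives $h_N\le1$ and $n=c\,p2^p/a_N^2\ge p2^p$. In particular, $p^2/n\le\min\{1,Ka_N\}$. By Lemma~\ref{lem:calibration}, some calibrated vector fails to exist with probability at most $Kpe^{-cn}\le Ka_N$. Condition on a value of $X$ for which they all exist.

\emph{Stochastic error.} Under the product weights $\omega_j$ on $[N]^p$, the tuples with a repeated entry have mass at most $\binom p2/n\le1/2$. Theorem~\ref{thm:deviation} therefore bounds the expected $\ell^1$ distance between $\hat P_j$ and its conditional mean by $28\sqrt{p2^p/n}\le Ka_N$.

\emph{Bias.} Fix a set $A$ of patterns, and let $T$ be the Taylor polynomial of degree $\ell$ of $P(A,\cdot)$ at $w$. Then $|P(A,x)-T(x)|\le L\|x-w\|^\beta$. Restoring the tuples with repeated entries changes a weighted average of a $[0,1]$-valued function by at most $p^2/n$. Hence
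\[
\Bigl|E[\hat P_j(A,w)\mid X]-\sum_{\bi\in[N]^p}\omega_j(\bi)T(X_{i_1},\dots,X_{i_p})\Bigr|\le\frac{p^2}{n}+L(jh)^\beta .
\]
Every monomial of $T$ factors over the $p$ positions. By calibration, the sum equals $ET(w+jh\xi)$, with $\xi$ uniform on $[-1,1]^{pd}$. This is a polynomial in $j$ of degree at most $\ell$ with constant term $P(A,w)$. Because $\sum_{j=1}^{\ell+1}(-1)^{j-1}\binom{\ell+1}jj^k=\one\{k=0\}$ for $0\le k\le\ell$, it follows that
\[
\sup_A\bigl|E[\tilde P(A,w)\mid X]-P(A,w)\bigr|\le K(p^2/n+Lh^\beta)\le Ka_N .
\]

Finally, $\tilde P$ has total mass one. So $\|\hat P_N-\tilde P\|_1$ is twice the negative mass of $\tilde P$, and is therefore at most $\|\tilde P-P\|_1$. Passing to $\hat P_N$ at most doubles the error.
\end{proof}

\begin{proof}[Proof of part (iii)]
Assume $a_N^*\le c_0$ and take $h=h_N^*/(\ell+1)$. Then $n=c(p2^p+p^3\ln N)/a_N^{*2}$ and $L\le N^{\beta/d}$. Compute $\hat P_N$ on a product grid in $\mathcal W$ of mesh at most $N^{-K}$, and use the nearest grid point elsewhere. By \eqref{eq:continuity}, the exponent can be chosen so that this step costs at most $K/N\le Ka_N^*$.

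The grid has at most $\exp(Kp\ln N)$ points but involves only $N^K$ cubes. For small $c_0$, all calibrated vectors exist with probability at least $1-K/N$. Condition on $X$ and regard the blocks $(U_i,(V_{\{i,i'\}})_{i'<i})$, $i\in[N]$, as independent inputs. Changing block $i$ affects only tuples containing $i$. It thus changes $\|\hat P_j-E[\hat P_j\mid X]\|_1$ by at most $4\sum_a\omega_{a,j}(i)$. The squares of these bounds sum to at most $16p^2/n$. By \eqref{eq:maximal}, maximizing over the grid adds at most $K(p^3\ln N/n)^{1/2}\le Ka_N^*$ to the bounds of part (i).
\end{proof}

\section{Proof of Theorem~\ref{thm:rate}, part (ii)}\label{app:lower}

\subsection{A block model whose types can be read from the pattern}\label{app:block}

There are four \emph{kinds} of types: four \emph{anchor} types $\alpha_1,\dots,\alpha_4$, then $p^3$ \emph{left} types, $p^3$ \emph{right} types, and finitely many \emph{rare} types. Left and right types are together called \emph{reference} types. The model is specified by a binary $p^3\times p^3$ matrix $\Gamma$ and, for each rare type $z$, a binary \emph{codeword} $c_z$ indexed by the reference types. Types determine links by four rules.
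\begin{enumerate}[label=(\alph*)]
\item Different anchor types are linked.
\item $\alpha_1$ is linked to all rare types, and $\alpha_2$ and $\alpha_3$ to all left types.
\item Left type $s$ and right type $t$ are linked if $\Gamma(s,t)=1$.
\item Rare type $z$ and reference type $t$ are linked if $c_z(t)=1$.
\end{enumerate}
There are no other links. In particular, vertices of equal type are not linked. Any law for the type given $X_i$ can be generated from $U_i$ by the quantile transform, so these rules define a graphon.

Call a list of reference types \emph{rigid} if its entries are distinct and no other list, with left and right types in the same positions, produces the same labeled graph.

\begin{lemma}[Decoding]\label{lem:decode}
Suppose an assignment of types to $[p]$ contains all four anchor types and has a rigid list of reference types. Any assignment that produces the same graph, with the same $\Gamma$ and any codewords, also contains all four anchor types. It gives each vertex the same kind and each reference vertex the same type.
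\end{lemma}

\begin{proof}
A clique contains at most one left, one right, and one rare vertex. If it has a right vertex, or both a left and a rare vertex, then it has no anchor. A left vertex is linked to two anchor types and a rare vertex to one. So every clique that contains a non-anchor has at most three vertices.

The graph contains a clique of size four. Under any assignment producing the graph, this clique must consist of the four anchor types. Every other vertex has $3$, $2$, $1$, or $0$ neighbors in it, according to whether it is an anchor, left, rare, or right vertex. The kinds are thus determined, and rigidity determines the reference types.
\end{proof}

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $\Gamma$ have independent fair entries. A list of $q$ independent uniform reference types is rigid with probability $1-o(1)$ as $p\to\infty$, uniformly in $0.9p\le q\le p$.
\end{lemma}

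\begin{proof}
With probability $1-o(1)$, the entries are distinct and there are at least $p/3$ of each kind. Fix such a list, with left entries $(s_a)$ and right entries $(t_b)$. If a competing list with a repeated entry produces the same graph, then the matrix $(\Gamma(s_a,t_b))$ has two equal rows or two equal columns. This has probability at most $p^22^{-p/3}$.

At most $p^{4j}$ competing lists $(s_a'),(t_b')$ have distinct entries and differ from the given list in exactly $j\ge1$ places. Each requires at least $jp/6$ equations $\Gamma(s_a',t_b')=\Gamma(s_a,t_b)$ between two different entries of $\Gamma$. An entry occurs in at most two of these equations. So at least a third of them can be chosen to involve disjoint entries, and these are independent. The union bound is $\sum_{j\ge1}(p^42^{-p/18})^j=o(1)$.
\end{proof}

\subsection{Proof of the lower bound}

The construction reduces the problem to estimating a discrete distribution. The last step is the usual paired perturbation with Assouad's argument \citep{tsybakov,hanjiao}.

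\begin{proof}[Proof of Theorem~\ref{thm:rate}(ii)]
Fix a smooth $\varphi:\mathbb R^d\to[0,1]$, supported in $[-1,1]^d$, with $\varphi(0)=1$. Let $h:=\min\{h_N,L^{-1/\beta}\}$ and $\eta:=c_1Lh^\beta=c_1\min\{a_N,1\}$, where $c_1\le1/2$ is a small constant. There will be $2k$ rare types $(j,\pm)$, $j\in[k]$. For $\theta\in\{-1,1\}^k$, an agent with covariate $x$ has type $(j,\pm)$ with probability
\begin{equation}\label{eq:rare}
\frac{1\pm\eta\theta_j\varphi(x/h)}{2kp}.
\end{equation}
The probabilities of the other types depend on neither $x$ nor $\theta$. Write $P_\theta$ for the resulting subgraph distribution.

\emph{Step 1: separation.} I construct a model with $k\ge c2^p$ and disjoint sets of patterns $A_1,\dots,A_k$ such that
\begin{equation}\label{eq:gap}
|P_\theta(A_j,0)-P_{\theta'}(A_j,0)|\ge c\eta/k\qquad\text{whenever }\theta_j\ne\theta_j'.
\end{equation}

Suppose first that $p\ge p_0$, a large absolute constant. Use the model of Section~\ref{app:block}. Give each anchor type probability $1/p$, and spread the remaining mass $1-5/p$ evenly over the reference types. Let $k:=2^{p-7}$ and identify the rare types with the vectors $z\in\mathbb F_2^{p-6}$. Attach a vector $v_t\in\mathbb F_2^{p-6}$ to each reference type, and set $c_z(t):=\langle z,v_t\rangle$.

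Call a list of $p-5$ reference types \emph{good} if it is rigid and its vectors span $\mathbb F_2^{p-6}$. By a union bound over nonzero linear functionals, $p-5$ independent uniform vectors span with probability at least $1/2$. By Lemma~\ref{lem:rigid} and averaging, $\Gamma$ and $(v_t)$ can be fixed so that a uniform list is good with probability $\chi\ge1/4$.

Let $A_j$ be the set of patterns produced by the assignments with each anchor type once, one rare vertex of type $(j,+)$, and a good list. By Lemma~\ref{lem:decode}, such a graph determines the kinds and the reference types. The links of the rare vertex then determine its type, because the vectors span. So the $A_j$ are disjoint, and only the assignments just described produce a pattern in $A_j$. Therefore
\[
P_\theta(A_j,0)=\frac{p!}{(p-5)!\,p^5}\Bigl(1-\frac5p\Bigr)^{p-5}\chi\,\frac{1+\eta\theta_j}{2k},
\]
which gives \eqref{eq:gap}.

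If $p<p_0$, take $k=1$ and a single further type with probability $1-1/p$. Link two vertices unless one of them has type $(1,-)$, and let $A_1$ consist of the complete graph. Then $P_\theta(A_1,0)=(1-(1-\eta\theta_1)/(2p))^p$. Its two values differ by at least $\eta(1-1/p)^{p-1}\ge\eta/e$.

\emph{Step 2: smoothness.} The law of the type at $x$ has the form $\nu+\eta\varphi(x/h)\Delta$, with $\|\Delta\|_1=1/p$. For any set $A$ of patterns,
\[
P_\theta(A,w)=M\bigl(\eta\varphi(w_1/h),\dots,\eta\varphi(w_p/h)\bigr),
\]
where $M(s)$ is the probability of $A$ under the product of the laws $\nu+s_a\Delta$. The function $M$ is affine in each argument. On $[0,1]^p$, its partial derivative in $r$ distinct arguments is bounded by $p^{-r}$. So for each $r\ge1$, the absolute values of its $p^r$ partial derivatives of order $r$ sum to at most one.

Let $\psi$ be as in Definition~\ref{def:smooth}. Then $|\psi-M(0)|\le\eta$, and the chain rule gives $|\psi^{(r)}|\le K\eta h^{-r}$ for $1\le r\le\ell+1$. Hence
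\[
|\psi^{(\ell)}(t)-\psi^{(\ell)}(0)|\le K\eta h^{-\ell}\min\{1,|t|/h\}\le Kc_1L|t|^{\beta-\ell}.
\]
For small $c_1$, all of these graphons belong to $\mathcal M$.

\emph{Step 3: testing.} Reveal every agent's covariate and type. The data are a function of these. For $0\le u\le1/2$,
\[
\KL\bigl(\tfrac{1+u}2\,\big\|\,\tfrac{1-u}2\bigr)=u\ln\tfrac{1+u}{1-u}\le3u^2 .
\]
If $\theta$ and $\theta'$ differ only in coordinate $j$, then \eqref{eq:rare} bounds the divergence between the two samples by
\[
\frac{3NB_1(2h)^d\eta^2}{kp}\le Kc_1^2\,\frac{NL^2h^{2\beta+d}}{p2^p}\le Kc_1^2\le\frac12
\]
for small $c_1$. By Pinsker's inequality, their total variation distance is at most $1/2$. By \eqref{eq:gap}, the expected absolute errors of any estimate of the probability of $A_j$ under $\theta$ and under $\theta'$ sum to at least $c\eta/k$. Average over $\theta$ and sum over $j$. Since the $A_j$ are disjoint, $R_N\ge c\eta$.
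\end{proof}

For the graphons of Example~\ref{ex:free}, take $\varphi\equiv1$ and $\eta=c_1\min\{1,(p2^p/N)^{1/2}\}$. Step 2 is not needed. The divergence in Step 3 is at most $3N\eta^2/(kp)\le1/2$, and the risk is again at least $c\eta$.

\section{Proof of Theorem~\ref{thm:window}}\label{app:window}

The next lemma also serves in the proof of Theorem~\ref{thm:capacity}.

\begin{lemma}\label{lem:bayes}
Draw $g$ from a prior on finitely many graphons without covariates. Let $\mathcal F$ be a $\sigma$-field that contains the data, and let $\mathcal A$ be a random set of labeled graphs on $[p]$. Suppose $\Pr(G\in\mathcal A\mid\mathcal F)\le\delta$ for every fixed $G$. Let $G^*$ be the graph on $p$ fresh agents, drawn from $g$ independently of everything else. Then every estimator has Bayes risk at least $\Pr(G^*\in\mathcal A)-\delta$.
\end{lemma}

\begin{proof}
Given $g$, the law of $G^*$ is uniform within each pattern. Spreading the estimate uniformly within each pattern gives a law $\hat P$ on labeled graphs with the same total variation error. Now $E\hat P(\mathcal A)=E\sum_G\hat P(G)\Pr(G\in\mathcal A\mid\mathcal F)\le\delta$, while the true law gives $\mathcal A$ expected mass $\Pr(G^*\in\mathcal A)$.
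\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
Note that $p2^p/N=2^{x_N}p/\log_2N$. If $x_N\to-\infty$, this tends to zero and Theorem~\ref{thm:rate}(i) applies. If $x_N\to+\infty$, it tends to infinity. In that case, $k:=\lceil(2^pN/p)^{1/2}\rceil$ satisfies $k2^{-p}\to0$ and $N/(kp)\to0$.

Fix a large constant $\lambda$ and use the model of Section~\ref{app:block} with $k$ rare types. Each anchor type has probability $\lambda/p$, each rare type has probability $\lambda/(kp)$, and the reference types share the rest evenly. Under the prior, all entries of $\Gamma$ and of the codewords are independent fair bits. Call a rare type \emph{unseen} if no sampled agent has it. Let $\mathcal F$ be generated by the data, $\Gamma$, the sampled types, and the codewords of the rare types in the sample. Given $\mathcal F$, the unseen codewords keep their prior law.

Let $\mathcal A$ be the set of graphs produced by an assignment with all four anchor types, at most $10\lambda$ non-reference vertices, a rigid list, and an unseen rare type. Fix $G$. If $G$ can belong to $\mathcal A$, then by Lemma~\ref{lem:decode} its kinds and reference types are determined by $G$ and $\Gamma$ alone. Membership then requires the links of one of at most $10\lambda$ vertices to match an unseen codeword in at least $p-10\lambda$ given places. Hence
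\[
\Pr(G\in\mathcal A\mid\mathcal F)\le10\lambda k2^{10\lambda-p}\to0 .
\]

Now consider the fresh agents. They lack an anchor type, or lack a rare vertex, with probability at most $5e^{-\lambda}$. By Chebyshev's inequality, more than $10\lambda$ of them are non-reference with probability at most $1/(5\lambda)$. Otherwise, Lemma~\ref{lem:rigid} shows that their list is rigid with probability $1-o(1)$. They include a rare type that occurs in the sample with probability at most $\lambda^2N/(kp)\to0$. Lemma~\ref{lem:bayes} gives $\liminf R_N\ge1-5e^{-\lambda}-1/(5\lambda)$. Let $\lambda\to\infty$.
\end{proof}

\section{Proofs for Section~\ref{sec:capacity}}\label{app:capacity}

\subsection{The link channel}

The divergence $\KL(r\|s)$ is convex in $r$, so its maximum over $I$ is attained at an endpoint. The minimizing $s$, denoted $\bar r$, is the interior point of $I$ at which the two endpoints have equal divergence. Thus $\KL(r\|\bar r)\le\sC$ on $I$, with equality at both endpoints. Let $\mu$ be the law on the two endpoints with mean $\bar r$, and define
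\[
\Lambda(1,r):=\frac r{\bar r},\qquad\Lambda(0,r):=\frac{1-r}{1-\bar r}.
\]
Then $\int\Lambda(y,r)\,d\mu(r)=1$ for $y\in\{0,1\}$.

\begin{lemma}\label{lem:channel}
Uniformly in $\rho\in(0,1]$ and $r\in I$, one has $c\rho\le\sC\le\rho$, $\Lambda\le K$, and $|\Lambda(0,r)-1|\le K\rho$. Moreover, if $Y$ is Bernoulli$(r)$ and $s\in(0,1]$, then $E\Lambda(Y,r)^s\le\exp(s\sC+Ks^2\rho)$.
\end{lemma}

\begin{proof}
Bounding $\KL$ by the $\chi^2$ divergence gives $\sC\le\max_{r\in I}\KL(r\|\rho/2)\le\rho$. One endpoint $r$ is at distance at least $(1-\kappa)\rho/2$ from $\bar r$. So the Hellinger bound gives $\sC\ge(\sqrt r-\sqrt{\bar r})^2\ge(1-\kappa)^2\rho/16$. Next,
\[
\rho\ge\KL(\rho\|\bar r)\ge\rho\ln(\rho/\bar r)-\rho,
\qquad
1\ge\KL(\kappa\rho\|\bar r)\ge(1-\kappa)\ln\frac1{1-\bar r}-\ln2 .
\]
Hence $\bar r\ge e^{-2}\rho$ and $1-\bar r\ge c$, which gives the bounds on $\Lambda$.

Since $u\ln^2u\le(u-1)^2$ for $u\ge0$,
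\[
E\ln^2\Lambda(Y,r)\le\frac{(r-\bar r)^2}{\bar r(1-\bar r)}\le K\rho .
\]
The last claim follows from $E\ln\Lambda(Y,r)\le\sC$ and the inequality $e^x\le1+x+Kx^2$, valid for $x$ bounded above.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:capacity}, part (i)}

Here $p\sC\le(1-\varepsilon)\ln N$. Lemma~\ref{lem:channel} gives $p\rho\le K\ln N$, so $p=N^{o(1)}$. Given laws $\nu_1,\dots,\nu_p$ for the primitives, let $\sP(\nu_1,\dots,\nu_p)$ be the law of the labeled graph obtained by drawing vertex $a$ from $\nu_a$, independently across $a$, and then drawing the links.

The next lemma applies the soft covering principle of \citet{wyner} to one vertex at a time. The truncated second moment calculation follows \citet{cuff}.

\begin{lemma}[Soft covering]\label{lem:cover}
Let $\hat\nu_a$ be the empirical law of $m\ge N^{1-\varepsilon/4}$ independent draws from $\nu_a$, independently across $a$. For every graphon with values in $I$ and all $\nu_1,\dots,\nu_p$,
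\[
E\,\TV\bigl(\sP(\hat\nu_1,\dots,\hat\nu_p),\sP(\nu_1,\dots,\nu_p)\bigr)\le\delta_N:=p\,(N^{-c}+N^{-\varepsilon/8})\to0 .
\]
\end{lemma}

\begin{proof}
Replace $\nu_a$ by $\hat\nu_a$ for one $a$ at a time. In the step for vertex $a$, convexity of $\TV$ allows the primitives of the other vertices to be fixed, and their law does not depend on $\hat\nu_a$. The links among those vertices are then independent of the links of $a$ and have the same law in both models. So only the row $y\in\{0,1\}^{p-1}$ of links of $a$ matters.

Given the primitive $\xi$ of vertex $a$, the row has law
\[
W(y\mid\xi)=\Pi(y)\prod_{b\ne a}\Lambda(y_b,r_b(\xi)),
\]
where $r_b(\xi)\in I$ and $\Pi$ is the product Bernoulli$(\bar r)$ law. Let $W':=W\one\{W\le N^{1-\varepsilon/2}\Pi\}$. By Markov's inequality and Lemma~\ref{lem:channel}, for every $\xi$,
\[
\sum_y(W-W')(y\mid\xi)\le\exp\bigl(sp\sC+Ks^2p\rho-s(1-\varepsilon/2)\ln N\bigr)\le N^{-s\varepsilon/2+Ks^2}\le N^{-c},
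\]
on choosing a small constant $s$. With $\bar W:=\int W(\cdot\mid\xi)\,d\nu_a(\xi)$, bounding each term by its standard deviation gives
\[
E\sum_y\Bigl|\int W'(y\mid\xi)\,d(\hat\nu_a-\nu_a)(\xi)\Bigr|
\le\sum_y\Bigl(\frac{N^{1-\varepsilon/2}\Pi(y)\bar W(y)}m\Bigr)^{1/2}\le N^{-\varepsilon/8}.
\]
Each of the $p$ steps thus costs at most $N^{-c}+N^{-\varepsilon/8}$ in expected total variation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:capacity}(i)]
All bounds below are uniform in $g$ and $w$. Set
\[
h:=N^{-\varepsilon/(16d)},\qquad n:=\lceil N^{1-\varepsilon/8}\rceil,\qquad m:=\lceil N^{1-\varepsilon/4}\rceil .
\]

\emph{Step 1: the estimator.} Let group $a$ consist of the first $n$ agents $i\equiv a\pmod p$ with $\|X_i-w_a\|\le h$. The number of eligible agents is binomial with mean at least $N^{1-\varepsilon/16-o(1)}$. So all $p$ groups exist with probability $1-o(1)$, and I work on this event. Let $\bar P$ be the empirical law of $G_N[\bi]$ over the $n^p$ tuples with $i_a$ in group $a$.

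Let $\mathcal N$ be the set of laws on labeled graphs that arise when each position has $m$ equally likely types and all link probabilities are multiples of $1/N$. Then $\ln|\mathcal N|\le p^2m^2\ln(N+1)$. Let $\mathfrak A$ consist of the sets $\{G:Q(G)>Q'(G)\}$ with $Q,Q'\in\mathcal N$. Choose $\hat Q\in\mathcal N$ to minimize $\max_{A\in\mathfrak A}|\hat Q(A)-\bar P(A)|$, and report the induced law on patterns.

\emph{Step 2: approximation.} Condition on which agents are eligible. The primitives in group $a$ are then i.i.d.\ from the law $\nu_a$ of $(X_i,U_i)$ given $\|X_i-w_a\|\le h$, independently across groups. Let $\hat\nu_a$ be their empirical law, and put $P^\circ:=\sP(\hat\nu_1,\dots,\hat\nu_p)$. By Lemma~\ref{lem:cover}, $E\,\TV(P^\circ,\sP(\nu_1,\dots,\nu_p))\le\delta_N$. By \eqref{eq:continuity}, the law on patterns induced by $\sP(\nu_1,\dots,\nu_p)$ is within $KLh^{\min\{\beta,1\}}=o(1)$ of $P(\cdot,w)$.

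\emph{Step 3: compression.} Fix the primitives and apply Lemma~\ref{lem:cover} again, now with $\hat\nu_a$ as the population and with $m$ draws. Some outcome of these draws gives a law within $\delta_N$ of $P^\circ$. Rounding its link probabilities changes it by at most $p^2/N$. So there is $Q^\circ\in\mathcal N$ with $\TV(Q^\circ,P^\circ)\le\delta_N+p^2/N$.

\emph{Step 4: selection.} Given the primitives, $\bar P(A)$ has mean $P^\circ(A)$. It depends on $\binom p2n^2$ independent links, each of which can change it by at most $n^{-2}$. By \eqref{eq:maximal}, $Z:=\max_{A\in\mathfrak A}|\bar P(A)-P^\circ(A)|$ satisfies
\[
EZ\le K\frac pn\sqrt{\ln(2|\mathcal N|^2)}\le Kp^2\frac mn\sqrt{\ln N}\to0 .
\]
The distance $\TV(\hat Q,Q^\circ)$ is attained on a set in $\mathfrak A$. By the definition of $\hat Q$,
\[
\TV(\hat Q,Q^\circ)\le2\max_{A\in\mathfrak A}|Q^\circ(A)-\bar P(A)|\le2\TV(Q^\circ,P^\circ)+2Z .
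\]
The triangle inequality combines Steps 2--4.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:capacity}, part (ii)}

\begin{proof}
I apply Lemma~\ref{lem:bayes}. The set $\mathcal A$ may depend on the first few vertices only, so it suffices to treat $p=\lceil(1+\varepsilon)\ln N/\sC\rceil$. Then $p\to\infty$, $p\rho$ is of order $\ln N$, and $\ln p=o(p\rho)$. The final test is a random coding argument of Shannon's type.

\emph{Step 1: the prior.} There are $p^3$ equally likely reference types, with total mass $1-p^{-1/2}$, and $k:=Np^3$ equally likely rare types. Let $\sigma$ be a symmetric matrix with independent fair signs on and above the diagonal. Put $r_0:=(1+\kappa)\rho/2$ and $\Delta:=(1-\kappa)\rho/2$. Reference types $s$ and $t$ are linked with probability $r_0+\Delta\sigma(s,t)$. Rare type $z$ and reference type $t$ are linked with probability $c_z(t)$, where the $c_z(t)$ are i.i.d.\ from $\mu$ and independent of $\sigma$. Two rare vertices are linked with probability $\rho$. All of these values lie in $I$.

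Let $\mathcal F$ be generated by the data, $\sigma$, the sampled types, and the codewords $c_z$ of the rare types in the sample. The unseen codewords keep their prior law given $\mathcal F$.

\emph{Step 2: the set $\mathcal A$.} For a graph $G$ on $[p]$ and a vertex $a$, let $\hat t^a(G)$ maximize
\[
\mathrm{Sc}(t):=\sum_{b<b',\ b,b'\ne a}\sigma(t_b,t_{b'})(G_{bb'}-r_0)
\]
over injective maps $t$ from $[p]\setminus\{a\}$ to the reference types. Ties are broken by a fixed rule, so $\hat t^a(G)$ depends only on $\sigma$ and on the graph $G-a$. Fix $\gamma>0$ with $(1-2\gamma)(1+\varepsilon)>1$, and let $\Lambda_\gamma:=(1-\gamma)\Lambda+\gamma$. Let $\mathcal A$ be the set of graphs $G$ such that, for some vertex $a$ and some unseen $z$,
\begin{equation}\label{eq:test}
\sum_{b\ne a}\ln\Lambda_\gamma\bigl(G_{ab},c_z(\hat t^a_b(G))\bigr)\ge(1-2\gamma)p\sC .
\end{equation}
For fixed $G$, $a$, and unseen $z$, the exponential of the left side has mean one given $\mathcal F$, because $\hat t^a(G)$ is injective. By Markov's inequality,
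\[
\Pr(G\in\mathcal A\mid\mathcal F)\le pk\,e^{-(1-2\gamma)p\sC}\le N^{1+o(1)-(1-2\gamma)(1+\varepsilon)}\to0 .
\]
It remains to show that $\Pr(G^*\in\mathcal A)\to1$.

\emph{Step 3: most reference types are recovered.} With probability $1-o(1)$, the fresh agents have distinct types, between $1$ and $2\sqrt p$ of them are rare, and all their rare types are unseen. Condition on sampled and fresh types with these properties. Let $a$ be the first rare vertex and $z$ its type. Let $t^*$ assign to each reference vertex its type, extended injectively to the rare vertices other than $a$.

Decompose $G^*_{bb'}-r_0$ as $\Delta\sigma(t^*_b,t^*_{b'})$, plus a discrepancy, plus a centered link shock. The discrepancy is at most $\rho$ in absolute value and vanishes unless $b$ or $b'$ is rare. It contributes $O(p^{3/2}\rho)$ to each score.

There are at most $\exp(3p\ln p)$ maps $t$. For a fixed $t$ and a fixed $u\in(0,1)$, Bernstein's inequality shows that the contribution of the shocks exceeds $up^2\rho$ in absolute value with probability at most $2\exp(-cu^2p^2\rho)$. Since $\ln p=o(p\rho)$, this contribution is $o_p(p^2\rho)$ uniformly in $t$.

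Call a pair $\{b,b'\}$ \emph{moved} by $t$ if $\{t_b,t_{b'}\}\ne\{t^*_b,t^*_{b'}\}$. For a moved pair, $\sigma(t_b,t_{b'})\sigma(t_b^*,t_{b'}^*)$ is a product of two different independent signs. Each sign occurs in at most two such products. So the products split into three classes, each consisting of independent fair signs. By Hoeffding's inequality, their sum exceeds $up^2$ in absolute value with probability at most $6\exp(-cu^2p^2)$. Therefore, uniformly in $t$,
\[
\mathrm{Sc}(t)=\Delta\Bigl[\binom{p-1}2-\#\{\text{pairs moved by }t\}\Bigr]+o_p(p^2\rho).
\]
Comparing $\hat t:=\hat t^a(G^*)$ with $t^*$ shows that $\hat t$ moves $o_p(p^2)$ pairs. If $\hat t_b\ne t^*_b$, then all but at most one of the pairs containing $b$ are moved. Hence $\hat t_b$ is the true type of $b$ for all but $o_p(p)$ vertices $b$.

\emph{Step 4: the codeword is recognized.} Condition further on $\sigma$ and $G^*-a$. These are independent of $c_z$. For the correctly recovered vertices $b$, the pairs $(c_z(\hat t_b),G^*_{ab})$ are i.i.d.\ copies of $(r,Y)$, where $r\sim\mu$ and $Y$ is Bernoulli$(r)$. By concavity of the logarithm,
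\[
E\ln\Lambda_\gamma(Y,r)\ge(1-\gamma)E\ln\Lambda(Y,r)=(1-\gamma)\sC .
\]
Lemma~\ref{lem:channel} and $\Lambda_\gamma\ge\gamma$ give $|\ln\Lambda_\gamma(y,r)|\le K(y+\rho)$. Every link has probability at most $\rho$, so each term in \eqref{eq:test} has first and second absolute moments at most $K\rho$.

By Chebyshev's inequality and $p\rho\to\infty$, the correctly recovered vertices contribute at least $(1-\gamma)p\sC-o_p(p\rho)$. By Markov's inequality, the others contribute $o_p(p\rho)$. Since $\sC\ge c\rho$, inequality \eqref{eq:test} holds for $G^*$ with probability $1-o(1)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:frequency}}

\begin{proof}
Take $g\equiv r$, where $r\in I$ has entropy $\sH$. Since $\sH^2\le Kr(1-r)$, the condition on $p$ gives $p^2r(1-r)\to\infty$. So the numbers of links and of non-links on $p$ fresh agents are both $1+o_p(1)$ times their means. Outside a set of probability $o(1)$, each labeled graph therefore has probability at most $\exp(-(1-o(1))\binom p2\sH)$.

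The patterns that occur in $G_N$ comprise at most $N^p$ labeled graphs, because each such graph equals $G_N[\bi]$ for some ordered tuple $\bi$. Their total probability is at most
\[
o(1)+\exp\Bigl(p\ln N-(1-o(1))\binom p2\sH\Bigr)=o(1).\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ben Efraim and Lust-Piquard(2008)]{benefraim}
\textsc{Ben Efraim, L. and F. Lust-Piquard} (2008): ``Poincar\'e type inequalities on the discrete cube and in the CAR algebra,'' \emph{Probability Theory and Related Fields}, 141, 569--602.

\bibitem[Bickel et~al.(2011)]{bickel}
\textsc{Bickel, P.~J., A. Chen, and E. Levina} (2011): ``The method of moments and degree distributions for network models,'' \emph{The Annals of Statistics}, 39, 2280--2301.

\bibitem[Chatterjee and Diaconis(2023)]{chatterjee}
\textsc{Chatterjee, S. and P. Diaconis} (2023): ``Isomorphisms between random graphs,'' \emph{Journal of Combinatorial Theory, Series B}, 160, 144--162.

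\bibitem[Cuff(2013)]{cuff}
\textsc{Cuff, P.} (2013): ``Distributed channel synthesis,'' \emph{IEEE Transactions on Information Theory}, 59, 7071--7096.

\bibitem[Ding(2026)]{ding}
\textsc{Ding, O.} (2026): ``Nonparametric subgraph regression,'' arXiv:2611.07240.

\bibitem[Graham et~al.(2021)]{graham}
\textsc{Graham, B.~S., F. Niu, and J.~L. Powell} (2021): ``Minimax risk and uniform convergence rates for nonparametric dyadic regression,'' NBER Working Paper 28548, arXiv:2012.08444.

\bibitem[Han and Verd\'u(1993)]{hanverdu}
\textsc{Han, T.~S. and S. Verd\'u} (1993): ``Approximation theory of output statistics,'' \emph{IEEE Transactions on Information Theory}, 39, 752--772.

\bibitem[Han et~al.(2015)]{hanjiao}
\textsc{Han, Y., J. Jiao, and T. Weissman} (2015): ``Minimax estimation of discrete distributions under $\ell_1$ loss,'' \emph{IEEE Transactions on Information Theory}, 61, 6343--6354.

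\bibitem[Ivanisvili et~al.(2018)]{ivanisvili}
\textsc{Ivanisvili, P., D. Li, R. van Handel, and A. Volberg} (2018): ``Improving constant in end-point Poincar\'e inequality on Hamming cube,'' arXiv:1811.05584.

\bibitem[Klopp and Verzelen(2019)]{klopp}
\textsc{Klopp, O. and N. Verzelen} (2019): ``Optimal graphon estimation in cut distance,'' \emph{Probability Theory and Related Fields}, 174, 1033--1090.

\bibitem[Klusowski and Wu(2018)]{klusowski}
\textsc{Klusowski, J.~M. and Y. Wu} (2018): ``Counting motifs with graph sampling,'' arXiv:1802.07773.

\bibitem[Lov\'asz(2012)]{lovasz}
\textsc{Lov\'asz, L.} (2012): \emph{Large Networks and Graph Limits}, Providence: American Mathematical Society.

\bibitem[McDiarmid(1989)]{mcdiarmid}
\textsc{McDiarmid, C.} (1989): ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics, 1989}, Cambridge: Cambridge University Press, 148--188.

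\bibitem[Schucany and Sommers(1977)]{schucany}
\textsc{Schucany, W.~R. and J.~P. Sommers} (1977): ``Improvement of kernel type density estimators,'' \emph{Journal of the American Statistical Association}, 72, 420--423.

\bibitem[Sheng(2020)]{sheng}
\textsc{Sheng, S.} (2020): ``A structural econometric analysis of network formation games through subnetworks,'' \emph{Econometrica}, 88, 1829--1858.

\bibitem[Shervashidze et~al.(2009)]{shervashidze}
\textsc{Shervashidze, N., S.~V.~N. Vishwanathan, T. Petri, K. Mehlhorn, and K. Borgwardt} (2009): ``Efficient graphlet kernels for large graph comparison,'' in \emph{Proceedings of AISTATS}, 488--495.

\bibitem[Shiu et~al.(2026)]{shiu}
\textsc{Shiu, C.~H.~M., H.~V. Cheng, and L. Wang} (2026): ``Information-theoretic limits on exact subgraph alignment problem,'' arXiv:2601.05173.

\bibitem[Talagrand(1993)]{talagrand}
\textsc{Talagrand, M.} (1993): ``Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem,'' \emph{Geometric and Functional Analysis}, 3, 295--314.

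\bibitem[Tsybakov(2008)]{tsybakov}
\textsc{Tsybakov, A.~B.} (2008): \emph{Introduction to Nonparametric Estimation}, New York: Springer.

\bibitem[Wyner(1975)]{wyner}
\textsc{Wyner, A.~D.} (1975): ``The common information of two dependent random variables,'' \emph{IEEE Transactions on Information Theory}, 21, 163--179.

\bibitem[Yatracos(1985)]{yatracos}
\textsc{Yatracos, Y.~G.} (1985): ``Rates of convergence of minimum distance estimators and Kolmogorov's entropy,'' \emph{The Annals of Statistics}, 13, 768--774.

\end{thebibliography}
\end{document}
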